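# Delay-Equation Dynamics of Sequential Expectation Propagation under Variance-Profile Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-system analyses of expectation propagation (EP) follow a fixed number of parallel iterations. In its original form, EP refits one site at a time, so a single sweep over $N$ coordinates consists of $N$ dependent linear solves. This paper determines the dynamics of that algorithm for variance-profile Gaussian matrices, a class of log-concave priors that includes the Laplace prior, and randomized update orders. The algorithm uses its own finite-sample precisions, without clipping or damping. We prove that, over any fixed number of sweeps, the cavity of each coordinate follows one Brownian observation of that coordinate, read at a precision given by an explicit recursion. The cavity is therefore never fresh, but it is always a sufficient statistic for its own past. For the two usual random orders, the recursion reduces to a delay equation. For a non-Gaussian prior, its solution converges quadratically when the sites are reshuffled in every sweep, with exactly one third of the error constant of parallel EP. When sites are drawn with replacement, the error after $s$ sweeps is of order $e^{-s}$. No schedule gives the recursion a convergence order above two per sweep.

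## I. Introduction

### A. Motivation

Consider the estimation of a signal $x$ with independent coordinates from $y=Ax+w$. Diagonal EP replaces each prior factor by a Gaussian *site*. A linear module computes the resulting Gaussian posterior. Removing a site from its own marginal gives a *cavity*, and the site is refitted by combining that cavity with the true prior.

Xiao and Slock [1] studied this algorithm when the entries of $A$ are Gaussian with unequal variances. They asked whether the cavity error is *fresh*, that is, independent of its earlier values. They described it as a Gaussian process with memory. Their analysis concerns finitely many parallel iterations, in which every site is refitted to the same linear solve.

EP as introduced by Minka [2], and as used for sparse linear models by Seeger [3], corrects the linear solve after every single site. With rank-one updates, a sweep has the same order of cost as a parallel iteration. Between two visits to a site, however, of order $N$ other updates now intervene. This raises the question studied here: *what does the update schedule do to the memory of the cavity, and how does it change the speed of the algorithm?*

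We find that the schedule acts only through a change of clock. Coordinate $j$ observes a process $ax_j+W_j(a)$, where $W_j$ is a Brownian motion. The schedule and the variance profile determine how fast the precision $a$ advances, through the ages of the sites.

### B. Proof Strategy and Main Technical Difficulty

Each linear solve reveals the action of $A$ on one vector and of $A^{\mathsf T}$ on another. A sweep reveals of order $N$ such directions, enough to determine the matrix. Conditioning on the history is therefore not available.

We compare the sequential run with a run that groups the same updates into $K$ batches per sweep. For fixed $K$, the batched run can be solved. A site fitted to an old cavity yields an orthogonal projection of the signal, and these projections are nested. This closes the state evolution for any mixture of site ages.

The main difficulty is to make the comparison uniform in $K$. The EP map is not Lipschitz, because an error in a site precision is multiplied by an unbounded coordinate of the estimate. We choose site variables in which the relevant multipliers are sub-Gaussian, even for a Laplace prior. Truncating them at level $L$ costs $e^{-cL^2}$. Randomness of the order limits the amplification over a time $h$ to $e^{CL^2h}$. The product vanishes as $L\to\infty$ when $h$ is small, and a continuation argument reaches every finite time.

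### C. Related Work

Rigorous state evolutions for EP with one scalar variance are given in [4], [5]. Self-averaging of diagonal cavity variances is studied in [6]. General implicit updates are treated in [7], and approximate message passing (AMP) with a variance profile in [8], [9]. Like [1], these works do not follow a number of updates proportional to the dimension. We use no result of [1].

Several of our ingredients are known. The nested covariance of Bayes-optimal message passing appears in [10]–[12], and the Brownian observation is that of stochastic localization [13]. The Gaussian construction in Appendix B adapts Bolthausen's conditioning [14] and is close to the coupling of Reeves [15]. The variance equation in Appendix A is the classical one of [16], which we need uniformly over data-dependent sites. Lemma 3 is a version of the argument for standard interference functions [17]. Driving two systems by the same random choices is the synchronous coupling of mean-field theory [18].

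Serial schedules are known to accelerate LDPC decoding [19] and have been used to stabilize AMP [20]. Mean-field limits with batches proportional to the dimension are available for stochastic gradient descent [21] and for spin dynamics [22]. A passage to small random batches is made for stochastic gradient descent in [23]. Those algorithms involve no linear solves. The analogy between EP and Newton's method is due to Dehaene and Barthelmé [24], in fixed dimension.

### D. Contributions

First, we prove a state evolution for one-site-at-a-time EP, uniformly over $TN$ updates for every fixed $T$. To our knowledge, none was known even for i.i.d. matrices.

Second, we identify the memory of the cavity and reduce the state evolution to a delay equation for the usual random orders.

Third, we obtain the convergence rates of these orders and a limit that applies to the state evolution of every schedule.

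We do not treat priors that create negative site precisions, data-dependent schedules, or one deterministic order repeated in every sweep. The rates concern the state evolution, so the large-system limit is taken first.

### E. Organization

Section II collects scalar and deterministic tools. Section III defines the algorithm, and Section IV states the results. Sections V and VI prove the dynamic theorem and its consequences. The appendices treat the linear module and the batched run.

## II. Preliminaries

### A. Notation

We write $\|u\|_N^2=N^{-1}\|u\|^2$ and $\langle u\rangle=N^{-1}\sum_ju_j$. Products, quotients, inequalities and scalar functions of vectors are entrywise. The limit is $M,N\to\infty$ with $M/N\to\delta\in(0,\infty)$. "With high probability" means with probability tending to one.

Constants $c,C>0$ may change between lines. They depend only on the prior, the noise variance $\sigma^2>0$, $\delta$, and the profile bounds, unless a further dependence is indicated.

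### B. Definitions

**Definition 1 (Variance profile).** A profile is a deterministic $M\times N$ matrix $S$ with entries $S_{ij}=s_{ij}/M$, where $0<s_{\min}\le s_{ij}\le s_{\max}$. Its precision map is
$$
\mathcal T(e)=S^{\mathsf T}\frac{1}{\sigma^2+Se},\qquad e\in[0,\infty)^N .
$$

**Definition 2 (Sites and admissible priors).** Let $\eta(B,a)$, $v(B,a)$ and $\kappa(B,a)$ be the mean, variance and third central moment of the tilted law proportional to $e^{Bu-au^2/2}P_X(du)$. The site fitted to the cavity $(B,a)$ has natural parameters
$$
\gamma(B,a)=\frac1v-a,\qquad \beta(B,a)=\frac{\eta}{v}-B. \tag{1}
$$
The prior $P_X$ is *admissible* if it has a log-concave density and $\eta-Bv$ is bounded on $\mathbb R\times I$ for every compact $I\subset(0,\infty)$.

The last condition holds if the log-density is piecewise quadratic, with finitely many pieces, on its support. Indeed, as $B\to\pm\infty$, the tilted law either is Gaussian up to exponentially small terms, or concentrates at an endpoint with variance $O(B^{-2})$. Thus the Laplace, elastic-net, exponential, uniform and truncated Gaussian priors are admissible.

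Fix an admissible prior with variance $v_0$. Choose constants $0<\pi_-<\pi_+$ such that $\mathcal T$ maps $[0,v_0]^N$ into $[\pi_-,\pi_+]^N$. Put $\mathcal I=\{0\}\cup[\pi_-,\pi_+]$.

**Definition 3 (Brownian channel).** Let $Y(a)=aX+W(a)$, where $X\sim P_X$ and $W$ is an independent standard Brownian motion. A subscript $a$ means evaluation at $(Y(a),a)$, as in $v_a=v(Y(a),a)$. Define
$$
\operatorname{mmse}(a)=\mathbb E v_a,\qquad
\Psi(a,b)=\mathbb E\,\frac{v_a}{1+(b-a)_+v_a},\qquad
\widehat X(a,b)=\frac{\beta_a+Y(b)}{\gamma_a+b}\quad(a\le b).
$$

The variable $\widehat X(a,b)$ is the estimate obtained from a site fitted at precision $a$ and a cavity that has since reached precision $b$.

**Definition 4 (Diffuse schedule).** A random sequence $j_1,j_2,\ldots$ in $\{1,\ldots,N\}$ is *diffuse* if for every $s\ge0$ there are $h>0$ and $\lambda<\infty$ such that, for all large $N$,
$$
\max_j\mathbb P(j_{n+1}=j\mid j_1,\ldots,j_n)\le\lambda/N
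\qquad\text{whenever } sN\le n\le(s+h)N .
$$

The *uniform scan* draws the $j_n$ independently and uniformly. The *reshuffled scan* concatenates independent uniform permutations. Both are diffuse. So is a schedule that cycles through a fixed number of equal groups and shuffles each group anew at each visit.

### C. Results

We use two published scalar facts.

- If a density on $\mathbb R$ is log-concave relative to $\mathcal N(0,1/a)$, its law is the image of $\mathcal N(0,1/a)$ under a nondecreasing $1$-Lipschitz map [25].
- The function $\operatorname{mmse}$ is smooth on $(0,\infty)$, and [26]
$$
\operatorname{mmse}'(a)=-\mathbb Ev_a^2,\qquad \operatorname{mmse}''(a)=\mathbb E[2v_a^3-\kappa_a^2]. \tag{2}
$$

**Lemma 1 (Site map).** *Let $a,\bar a$ lie in a compact interval $I\subset(0,\infty)$, and let $x,g,\bar g\in\mathbb R$. For the cavity $(ax+g,a)$, put*
$$
p=\eta-x,\qquad \omega=\frac1{1+\gamma},\qquad \nu=\omega(\beta-\gamma x).
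$$
*Define barred quantities from $(\bar ax+\bar g,\bar a)$. Then $\gamma>0$ and $|\nu|\le C(1+|x|)$. If $\zeta\ge1+|\bar g|+|\bar p|$ and $\Delta=|g-\bar g|+\zeta|a-\bar a|$, then*
$$
|p-\bar p|\le C\Delta,\qquad |v-\bar v|+|\omega-\bar\omega|\le C(1\wedge\Delta),\qquad
|\nu-\bar\nu|\le C\Delta+C\zeta(1\wedge\Delta). \tag{3}
$$
*For $x=X$ and $g=W(a)$, the variables $g,p,\nu$ are sub-Gaussian, uniformly in $a\in I$. Constants may depend on $I$.*

*Proof.* By [25], the centered tilted law is sub-Gaussian with variance proxy $1/a$, and $v\le1/a$. Equality would force the transport map to be a translation. The prior density would then be proportional to an exponential on all of $\mathbb R$, which is impossible. Hence $\gamma>0$.

Under the tilted law, $t=u-x$ has law proportional to $e^{gt-at^2/2}P_X(x+dt)$. Therefore
$$
\partial_gp=v,\quad \partial_gv=\kappa,\quad
\partial_ap=-\tfrac12\operatorname{Cov}(t,t^2),\quad
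\partial_av=-\tfrac12\operatorname{Cov}((t-p)^2,t^2).
$$
The first two derivatives are bounded, and the last two are at most $C(1+|p|)$ in absolute value. Vary $a$ first, using Gronwall's inequality, and then $g$. This gives $|p-\bar p|+|v-\bar v|\le C\Delta$.

Next,
$$
\omega=\frac{v}{1+(1-a)v},\qquad \nu=\frac{p-vg}{1+(1-a)v},
$$
and the denominator lies between $1$ and $1/a$. This proves (3). The bound on $\nu$ follows from $p-vg=(\eta-Bv)-(1-av)x$. The last claim holds because the law of $X$ given $Y(a)$ is the tilted law. ∎

**Lemma 2 (Old sites give nested projections).** *Let $a\le b$, $a'\le b'$, $a'\le a$ and $b'\le b$. Put $m=\widehat X(a,b)-X$ and $m'=\widehat X(a',b')-X$. Then*
$$
\mathbb E[mm']=\Psi(a,b),\qquad \mathbb E[mW(u)]=u\,\Psi(a,b)\quad(u\le b). \tag{4}
$$
*The function $\Psi$ is nonincreasing in each argument and Lipschitz on $\mathcal I\times[\pi_-,\pi_+]$. For $a\le b$, we have $\operatorname{mmse}(b)\le\Psi(a,b)\le\operatorname{mmse}(a)$.*

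*Proof.* Let $\mathcal Y_a=\sigma(Y(u):u\le a)$. The bridge $Y(u)-(u/a)Y(a)$, $u\le a$, is independent of $(X,Y(a))$. So the law of $X$ given $\mathcal Y_a$ is the tilted law at $(Y(a),a)$. By (1),
$$
m=\frac{\eta_a-X+v_a\,(W(b)-W(a))}{1+(b-a)v_a}.
$$
It follows that $\mathbb E[m\mid\mathcal Y_a]=0$ and $\mathbb Em^2=\Psi(a,b)$. For $a\le u\le b$,
$$
\mathbb E[m\,(Y(u)-Y(a))\mid\mathcal Y_a]=\frac{-(u-a)v_a+(u-a)v_a}{1+(b-a)v_a}=0 .
$$

Let $\mathcal H(a,b)$ be the closed span of $L^2(\mathcal Y_a)$ and of the products $\varphi\,(Y(u)-Y(a))$, where $\varphi$ is bounded and $\mathcal Y_a$-measurable and $u\in[a,b]$. This space contains $\widehat X(a,b)$, which is therefore the orthogonal projection of $X$ onto it.

The space $\mathcal H(a,b)$ increases with $a$ and with $b$, and contains $Y(u)$ for $u\le b$. Together with $\mathbb E[mX]=-\mathbb Em^2$, this gives (4), the monotonicity, and the two bounds. Lipschitz continuity follows from (3) with $g=\sqrt a\,Z$ and $\bar g=\sqrt{\bar a}\,Z$, where $Z$ is standard normal. ∎

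**Lemma 3 (Contraction).** *Let $I\subset(0,\infty)$ be a compact interval. Suppose each $e_j:I\to(0,C]$ is nonincreasing and $b\mapsto b\,e_j(b)$ is nondecreasing. Then $F(b)=\mathcal T((e_j(b_j))_j)$ preserves order. It contracts the metric $\|\log b-\log b'\|_\infty$ by a factor $\rho<1$ independent of $N$. In particular,*
$$
\|b-b'\|_\infty\le C_I\big(\|F(b)-b\|_\infty+\|F(b')-b'\|_\infty\big),\qquad b,b'\in I^N. \tag{5}
$$

*Proof.* In this metric, the maps $e_j$, multiplication by a positive matrix, and entrywise inversion are nonexpansive. Adding $\sigma^2$ is a strict contraction on bounded positive vectors. The triangle inequality gives (5). ∎

Since $\gamma>0$, Lemma 3 applies to $\Psi(a_j,\cdot)$ and to mixtures of such functions. It also applies to $1/(\gamma_j+\cdot)$ and, by (2), to $\operatorname{mmse}$. We may thus define $\Pi(a)$, for $a\in\mathcal I^N$, and $\pi^*$ as the unique solutions in $[\pi_-,\pi_+]^N$ of
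$$
\Pi(a)=\mathcal T\big(\Psi(a,\Pi(a))\big),\qquad \pi^*=\mathcal T(\operatorname{mmse}(\pi^*)).
$$
The vector $\pi^*$ is the usual fixed point of Bayes-optimal AMP for the profile $S$. By Lemmas 2 and 3, $\Pi$ preserves order and
$$
\|\Pi(a)-\Pi(a')\|_\infty\le C\langle|a-a'|\rangle. \tag{6}
$$

## III. System Model and Sequential Expectation Propagation

### A. Assumptions

We observe $y=Ax+w$.

**Assumption 1 (Signal).** The $x_j$ are i.i.d. from an admissible prior.

**Assumption 2 (Measurements and noise).** The entries $A_{ij}\sim\mathcal N(0,S_{ij})$ are independent, and $w\sim\mathcal N(0,\sigma^2I_M)$. The objects $A,x,w$ are independent.

**Assumption 3 (Schedule).** The schedule is diffuse and independent of $(A,x,w)$.

### B. Sequential Expectation Propagation

The state is an array of sites $(\gamma_j,\beta_j)_{j\le N}$. With $\Gamma=\operatorname{diag}(\gamma)$, the linear module computes
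$$
\Sigma=(\sigma^{-2}A^{\mathsf T}A+\Gamma)^{-1},\qquad
\widehat x=\Sigma(\sigma^{-2}A^{\mathsf T}y+\beta),
$$
and the cavities
$$
\widehat\pi_j=\frac1{\Sigma_{jj}}-\gamma_j,\qquad B_j=\frac{\widehat x_j}{\Sigma_{jj}}-\beta_j .
$$

Every site starts at the Gaussian with the mean and variance of the prior, which is (1) at $(B,a)=(0,0)$. At step $n+1$, each site in a set $J_{n+1}$ is replaced by (1) evaluated at $(B_j(n),\widehat\pi_j(n))$.

*Sequential EP* uses $J_n=\{j_n\}$. *Parallel EP* uses $J_n=\{1,\ldots,N\}$. Site precisions stay positive by Lemma 1, and hence so do cavity precisions. Both algorithms are therefore well defined.

### C. Error Recursion

We describe the sites by the variables $(\omega_j,\nu_j)$ of Lemma 1 and put
$$
m=\widehat x-x,\qquad z=\sigma^{-2}(y-A\widehat x),\qquad g=B-\widehat\pi x,\qquad p=\eta(B,\widehat\pi)-x .
$$
The normal equation is $A^{\mathsf T}z=\Gamma\widehat x-\beta$. It gives the exact identities
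$$
m=\omega\,(A^{\mathsf T}z+m)+\nu,\qquad \sigma^2z=w-Am,\qquad g=A^{\mathsf T}z+\widehat\pi m. \tag{7}
$$
Eliminating $A^{\mathsf T}z$ gives
$$
m=\frac{\omega g+\nu}{1-\omega+\omega\widehat\pi}. \tag{8}
$$

## IV. Main Results

### A. State Variables

The state evolution records the precision $a_j(n)$ at which site $j$ was last fitted, and the current cavity precision $\pi_j(n)$:
$$
a(0)=0,\qquad \pi(n)=\Pi(a(n)),\qquad
a_j(n+1)=\begin{cases}\pi_j(n),&j\in J_{n+1},\\ a_j(n),&j\notin J_{n+1}.\end{cases} \tag{9}
$$
These vectors depend on the schedule but not on the data. By induction, $a(n)\le\pi(n)$ and both sequences are nondecreasing.

### B. General Dynamic Theorem

**Theorem 1 (Dynamics of sequential EP).** *Suppose Assumptions 1–3 hold, and fix $T<\infty$. On an enlarged probability space there are independent standard Brownian motions $W_1,\ldots,W_N$, independent of $x$ and the schedule, with the following property. The maximum over $n\le TN$ of each quantity below tends to zero in probability.*

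1. *Cavity precisions:* $\ \|\widehat\pi(n)-\pi(n)\|_N$.
2. *Cavity fields:* $\ \|B(n)-\pi(n)x-W(\pi(n))\|_N$, *where* $W(\pi)=(W_j(\pi_j))_j$.
3. *Error of the linear module:* $\ \big|\,\|m(n)\|_N^2-\langle\Psi(a(n),\pi(n))\rangle\big|$.
4. *Error of the denoised cavity:* $\ \big|\,\|p(n)\|_N^2-\langle\operatorname{mmse}(\pi(n))\rangle\big|$.

The cavity error $B_j/\widehat\pi_j-x_j$ is thus described by $h_j(n)=W_j(\pi_j(n))/\pi_j(n)$.

**Corollary 1 (Memory).** *Conditionally on the schedule, for $n'\le n$,*
$$
\mathbb E[h_j(n)\mid h_j(0),\ldots,h_j(n')]=\frac{\pi_j(n')}{\pi_j(n)}\,h_j(n').
$$
*The law of $x_j$ given all its limiting cavities up to step $n$ is the tilted law at the latest one.*

The regression coefficient is at least $\pi_-/\pi_+$. So no diffuse schedule makes the cavity fresh in the sense of [1], even for a flat profile. Nevertheless, the EP denoiser is matched to its input at every step, and earlier cavities cannot improve it.

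### C. Consequences: Delay Equation and Convergence Rates

Measure time in sweeps, $s=n/N$. In the limit, the last visit to a site before time $s$ has density
$$
f(s,u)=\begin{cases}
e^{u-s}\,\mathbf 1\{u\le s\}&\text{(uniform scan)},\\[2pt]
\mathbf 1_{[k,s]}(u)+(k+1-s)\,\mathbf 1_{[k-1,k)}(u),\quad k=\lfloor s\rfloor&\text{(reshuffled scan)}.
\end{cases}
$$
Negative values of $u$ mean that the site has not been visited.

**Theorem 2 (Delay equation).** *For either scan, the equation*
$$
\phi(s)=\mathcal T\left(\int\Psi\big(\phi(u),\phi(s)\big)f(s,u)\,du\right)\quad(s\ge0),\qquad \phi(u)=0\quad(u<0), \tag{10}
$$
*has a unique solution. It is nondecreasing and is Lipschitz on $[0,\infty)$. Moreover, $\max_{n\le TN}\|\pi(n)-\phi(n/N)\|_\infty\to0$ in probability.*

To state the rates, define
$$
\mathcal D=S^{\mathsf T}\operatorname{diag}\big((\sigma^2+S\operatorname{mmse}(\pi^*))^{-2}\big)S,\qquad
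\mathcal L=\big(I+\mathcal D\operatorname{diag}(\operatorname{mmse}'(\pi^*))\big)^{-1}\mathcal D,
$$
and
$$
\chi(a)=\mathbb E\kappa_a^2,\qquad \mathcal Q(\varepsilon)=\tfrac12\,\mathcal L\big(\chi(\pi^*)\,\varepsilon^2\big).
$$
Let $\pi^{\rm par}(k)$ be the recursion (9) for parallel EP. It describes that algorithm by Proposition 2 below.

**Theorem 3 (Effect of the schedule).** *Let the prior be admissible and non-Gaussian. Put $\varepsilon_k=\pi^*-\pi^{\rm par}(k)$ and $\varepsilon(s)=\pi^*-\phi(s)$. These vectors are nonnegative and tend to zero. The following statements hold entrywise and uniformly in $N$, with $o(1)$ referring to $k\to\infty$.*

1. *Parallel EP:* $\ \varepsilon_{k+1}=(1+o(1))\,\mathcal Q(\varepsilon_k)$.
2. *Reshuffled scan:* $\ \varepsilon(k)\le\varepsilon_k$ *for every $k$, and*
$$
\varepsilon(k+1)=\left(\tfrac13+o(1)\right)\mathcal Q(\varepsilon(k)).
$$
3. *Uniform scan:* $\ ce^{-s}\le\varepsilon(s)\le Ce^{-s}$.
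4. *Any sequence of single-site updates in (9): for $n\ge0$ and $0\le n'<N$,*
$$
\|\pi^*-\pi(n+n')\|_\infty\ge c\,(1-n'/N)\,\|\pi^*-\pi(n)\|_\infty^2 .
$$

Coming within $\epsilon$ of $\pi^*$ therefore takes $\log_2\log(1/\epsilon)+O(1)$ sweeps with reshuffling, and $\log(1/\epsilon)+O(1)$ sweeps with replacement. By part 4, the recursion needs at least $(1-o(1))\log_2\log(1/\epsilon)$ sweeps under every schedule.

| Result | Role | Proof |
|---|---|---|
| Proposition 1 | Stability of the linear module | Appendix A |
| Proposition 2 | Finitely many batches | Appendix B |
| Theorem 1 | Single-site dynamics | Section V |
| Corollary 1, Theorems 2 and 3 | Memory, delay equation, rates | Section VI |

## V. Proof of the General Dynamic Theorem

### A. Proof Strategy and Regular States

For deterministic levels $a\in\mathcal I^N$, let $(\omega^\circ,\nu^\circ)$ be the *ideal array*. Its $j$th site is fitted to $(Y_j(a_j),a_j)$, where $Y_j(a)=ax_j+W_j(a)$.

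Site precisions can be arbitrarily close to zero, so we need a condition that keeps the linear module stable. Let $\epsilon_0$ be the sparsity constant in (21) below. By continuity and positivity of $\gamma$, choose $\gamma_*>0$ such that
$$
\mathbb P(\gamma_a<2\gamma_*)\le\epsilon_0/8\qquad\text{for all }a\in\mathcal I.
$$
Call an array with positive precisions *regular* if at most $\epsilon_0N/2$ of them are below $\gamma_*$.

With high probability, at most $\epsilon_0N/4$ ideal precisions are below $2\gamma_*$. Hence there is a constant $d_0>0$ such that, with high probability,
$$
\text{every array with }\|\omega-\omega^\circ\|_N\le d_0\text{ is regular.} \tag{11}
$$

**Proposition 1 (Linear module).** *There are numbers $\epsilon_N\to0$ and events $\mathcal A_N\in\sigma(A,x)$ of probability tending to one on which $\langle x^4\rangle\le C$ and the following hold for all regular arrays.*

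*(a) $c\le\widehat\pi_j\le C$ for all $j$.*

*(b) For arbitrary vectors $m',z'$,*
$$
\|m-m'\|_N+\|z-z'\|_N+\|A^{\mathsf T}(z-z')\|_N
\le C\|m'-\omega(A^{\mathsf T}z'+m')-\nu\|_N+C\|\sigma^2z'-w+Am'\|_N .
$$

*(c) Two regular arrays satisfy*
$$
\|\widehat\pi-\widehat\pi'\|_N\le C\|\omega-\omega'\|_N,\qquad
\|x(\widehat\pi-\widehat\pi')\|_N\le C\|\omega-\omega'\|_N+\epsilon_N .
$$

*(d) For $b\in[\pi_-,\pi_+]^N$,*
$$
\|\widehat\pi-b\|_N\le C\|\mathcal T(1/(\gamma+b))-b\|_\infty+\epsilon_N .
$$

**Proposition 2 (Finitely many batches).** *Fix $Q$ and run EP with deterministic sets $J_1,\ldots,J_Q$. There is a coupling with independent Brownian motions, independent of $x$, such that for each $q\le Q$ the vectors*
$$
\omega(q)-\omega^\circ,\quad \nu(q)-\nu^\circ,\quad \widehat\pi(q)-\pi(q),\quad g(q)-W(\pi(q)),
$$
$$
\widehat x(q)-\widehat X(a(q),\pi(q)),\quad p(q)+x-\eta(Y(\pi(q)),\pi(q))
$$
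*tend to zero in probability in $\|\cdot\|_N$. The ideal array is taken at the levels $a(q)$. The convergence is uniform over the choice of the sets.*

Proposition 2 gives no control of its errors as $Q$ grows. The rest of this section passes to $TN$ single updates.

### B. Comparison with a Batched Run

Fix $K$, and set $\ell=\lceil N/K\rceil$ and $q(n)=\lfloor n/\ell\rfloor$. The *batched run* is EP on the same data with the sets
$$
J_q=\{j_n:(q-1)\ell<n\le q\ell\}.
$$
Bars denote its variables in state $q(n)$; in particular, $\bar\pi$ is its cavity precision. These variables are measurable with respect to
$$
\mathcal F_n=\sigma(A,x,w,j_1,\ldots,j_n).
$$

We interpolate its arrays as follows. Start $(\omega'(n),\nu'(n))$ at the initial array. At step $n+1$, refit site $j_{n+1}$ to the cavity of batched state $q(n)$. At $n=q\ell$, this array equals batched state $q$. For $L\ge1$, define
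$$
D_L(n)=L^2\|\omega(n)-\omega'(n)\|_N^2+\|\nu(n)-\nu'(n)\|_N^2 .
$$

For a batched state, put
$$
\zeta_j=1+|\bar g_j|+|\bar p_j|+|\bar\nu_j|\,\mathbf 1\{j\text{ has been refitted in the batched run}\}.
$$
Apply Proposition 2 conditionally on the schedule. By Lemma 1, $\zeta$ is close in $\|\cdot\|_N$ to a vector with independent, uniformly sub-Gaussian entries. Also, $\zeta\mathbf 1\{\zeta>L\}\le2(\zeta-L/2)_+$.

It follows that there are constants $c_1,L_0$, **independent of $K$**, with the following property. For fixed $K$ and $L\ge L_0$, with high probability every batched state up to a fixed time satisfies
$$
\|\zeta\,\mathbf 1\{\zeta>L\}\|_N^2\le\vartheta,\qquad \vartheta=e^{-c_1L^2}. \tag{12}
$$

**Lemma 4 (One-step comparison).** *Suppose $\mathcal A_N$ holds, the sequential states up to $n$ and the batched states up to $q(n)$ are regular, and (12) holds in state $q(n)$. Put $\Delta=|g(n)-\bar g|+\zeta|\widehat\pi(n)-\bar\pi|$. For $K\ge K(L)$ and $N\ge N(K,L)$,*
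$$
\|m(n)-\bar m\|_N^2+\|\Delta\|_N^2\le C\,(D_L(n)+\vartheta), \tag{13}
$$
*where $C$ does not depend on $K$ or $L$.*

*Proof.* Omit the argument $n$. For a vector $u$ with bounded entries, (12) gives
$$
\|\zeta u\|_N^2\le L^2\|u\|_N^2+C\vartheta. \tag{14}
$$
By Cauchy–Schwarz,
$$
\frac1N\sum_{j\in J}(1+|x_j|)^2\le C\sqrt{|J|/N}\qquad\text{for every set }J. \tag{15}
$$

By Proposition 1(a) and Lemma 1, all three arrays satisfy $|\nu_j|\le C(1+|x_j|)$. The interpolated and batched arrays differ at no more than $\ell$ sites. Thus
$$
L^2\|\omega-\bar\omega\|_N^2+\|\nu-\bar\nu\|_N^2\le2D_L+CL^2K^{-1/2}. \tag{16}
$$
By (7) and (8),
$$
|\bar m_j|+|(A^{\mathsf T}\bar z)_j|\le C\zeta_j+C|x_j|\,\mathbf 1\{j\text{ has not been refitted in the batched run}\}.
$$

Apply Proposition 1(b) to $(\bar m,\bar z)$. The second residual is zero, and the first is
$$
(\bar\omega-\omega)(A^{\mathsf T}\bar z+\bar m)+\bar\nu-\nu .
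$$
Among the sites not yet refitted in the batched run, at most $\ell$ have $\omega_j\ne\bar\omega_j$. By (14)–(16), the squared norm of this residual is at most $C(D_L+\vartheta+L^2K^{-1/2})$.

Proposition 1(c) and (14) give the same bound, with an additional $C\epsilon_N^2$, for $\|(\zeta+|x|)(\widehat\pi-\bar\pi)\|_N^2$. Finally,
$$
g-\bar g=A^{\mathsf T}(z-\bar z)+\widehat\pi\,(m-\bar m)+(\widehat\pi-\bar\pi)\,\bar m .
$$
Choosing $K$ and $N$ so that $L^2K^{-1/2}+\epsilon_N^2\le\vartheta$ proves (13). ∎

Let $k_j(n)$ be the value that $L^2|\omega_j-\omega_j'|^2+|\nu_j-\nu_j'|^2$ would take if site $j$ were chosen at step $n+1$. Under the hypotheses of Lemma 4, inequality (3) gives
$$
k_j(n)\le CL^2\Delta_j^2+C\zeta_j^2\mathbf 1\{\zeta_j>L\}.
$$
Consequently,
$$
D_L(n+1)\le D_L(n)+\frac{k_{j_{n+1}}(n)}N,\qquad
\langle k(n)\rangle\le C_1L^2\,(D_L(n)+\vartheta). \tag{17}
$$
The unequal weights in $D_L$ are what keep the last factor at $L^2$.

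### C. Continuation in Time

Call an event *negligible* if its probability tends to zero when first $N\to\infty$ and then $K\to\infty$. Say that a time $s$ is *reached* if, for every $\epsilon>0$, the event
$$
\max_{n\le\lceil sN\rceil}D_1(n)>\epsilon
$$
is negligible. Time $0$ is reached.

On any fixed time interval, Proposition 2 and (11) imply the following outside a negligible event:
$$
\text{all batched states are regular, and so is each sequential state with }\|\omega(n)-\omega'(n)\|_N\le d_0/2. \tag{18}
$$

**Step 1: a limit of reached times is reached.** Suppose every time below $s$ is reached. Between times $s-\epsilon$ and $s$, the two arrays change at no more than $\epsilon N+1$ sites. Since $0<\omega_j<1$, statement (18) shows that all sequential states remain regular when $\epsilon$ is small.

The bound $|\nu_j|\le C(1+|x_j|)$ therefore persists. By (15), $D_1$ increases by at most $C\sqrt\epsilon$ during this interval. Letting $\epsilon\downarrow0$ shows that $s$ is reached. This step uses no randomness of the order, so it covers the end of a reshuffled sweep.

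**Step 2: every reached time can be extended.** Let $s$ be reached, and take $h,\lambda$ from Definition 4. Decrease $h$ so that $C_1\lambda h\le c_1/4$. Put $n_0=\lceil sN\rceil$ and $n_1=\lceil(s+h)N\rceil$, and fix $L\ge L_0$.

Set $\tau=n_0$ if $D_L(n_0)>\vartheta$. Otherwise, let $\tau$ be the first $n\ge n_0$ at which a hypothesis of Lemma 4 fails. This is a stopping time for $(\mathcal F_n)$. The event $\tau=n_0$ is negligible, by (12), (18) and $D_L\le L^2D_1$.

Define the nondecreasing process
$$
V(n)=2\vartheta+\frac1N\sum_{n_0\le n'<n\wedge\tau}k_{j_{n'+1}}(n').
$$
If $\tau>n_0$, then $D_L(n)+\vartheta\le V(n)$ for $n_0\le n\le\tau$.

The vector $k(n)$ is $\mathcal F_n$-measurable. Assumption 3 and (17) therefore give, for $n_0\le n<n_1$,
$$
\mathbb E[V(n+1)\mid\mathcal F_n]\le\left(1+\frac{C_1\lambda L^2}{N}\right)V(n).
$$
Since $n_1-n_0\le2hN$ for large $N$,
$$
\mathbb EV(n_1)\le2e^{-c_1L^2}e^{2C_1\lambda hL^2}\le2e^{-c_1L^2/2}.
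$$

Take $0<\epsilon\le d_0^2/4$. If $\tau>n_0$ and $V(n_1)\le\epsilon$, then $D_1\le\epsilon$ from $n_0$ up to and including $n_1\wedge\tau$. By (12) and (18), this forces $\tau>n_1$ outside a negligible event. Markov's inequality yields
$$
\limsup_{K\to\infty}\limsup_{N\to\infty}
\mathbb P\Big(\max_{n\le n_1}D_1(n)>\epsilon\Big)\le\frac2\epsilon\,e^{-c_1L^2/2}.
$$
The number $h$ does not depend on $L$. Letting $L\to\infty$ shows that $s+h$ is reached.

The reached times form a closed interval that contains $0$ and has no largest element. Hence every time is reached.

### D. Completion of the Proof

It remains to compare the two state evolutions.

**Lemma 5 (Stability of the recursion).** *Let $\tilde\pi(n)\in[\pi_-,\pi_+]^N$. Starting from $\tilde a(0)=0$, obtain $\tilde a(n+1)$ by overwriting coordinate $j_{n+1}$ with $\tilde\pi_{j_{n+1}}(n)$. If $\|\Pi(\tilde a(n))-\tilde\pi(n)\|_\infty\le\epsilon$ for all $n\le TN$, then for these $n$,*
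$$
\langle|a(n)-\tilde a(n)|\rangle+\|\pi(n)-\tilde\pi(n)\|_\infty\le C_T\,\epsilon .
$$

*Proof.* Call the first term $d_n$. By (6), the second is at most $Cd_n+\epsilon$. Thus $d_{n+1}\le d_n+(Cd_n+\epsilon)/N$ with $d_0=0$, and Gronwall's inequality applies. ∎

*Proof of Theorem 1.* Since $T$ is reached, (13) holds for every $n\le TN$ outside a negligible event, and $L$ is arbitrary. Together with (3), this shows that $m,g,\widehat\pi,p$ approach their batched counterparts in $\|\cdot\|_N$, uniformly in $n$, as $N\to\infty$ and then $K\to\infty$.

Let $a^K(q),\pi^K(q)$ be the state evolution of the batched run. Proposition 2 and the law of large numbers give the four conclusions of the theorem for that run. We apply the proposition conditionally on the schedule, so the Brownian motions are independent of $x$ and the schedule.

By (6), Lemma 5 applies to $\tilde\pi(n)=\pi^K(q(n))$ with $\epsilon=C/K$. Hence
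$$
\langle|a(n)-a^K(q(n))|\rangle+\|\pi(n)-\pi^K(q(n))\|_\infty\le C_T/K.
$$
The functions $\Psi$ and $\operatorname{mmse}$ are Lipschitz. Also,
$$
\max_{n\le TN}\|W(\pi(n))-W(\pi^K(q(n)))\|_N^2
\le\frac1N\sum_j\ \sup_{\substack{u,u'\le\pi_+\\|u-u'|\le C_T/K}}|W_j(u)-W_j(u')|^2,
$$
and the expectation of the right side tends to zero as $K\to\infty$.

The conclusion for $B=g+\widehat\pi x$ follows because $\widehat\pi-\pi$ is bounded and $\langle x^4\rangle\le C$. Choosing $K=K_N\to\infty$ sufficiently slowly gives one coupling with all the asserted properties. ∎

## VI. Consequences of the Dynamic Theorem

### A. Memory and the Delay Equation

*Proof of Corollary 1.* The first claim is the martingale property of $W_j$. The second was shown at the start of the proof of Lemma 2. ∎

*Proof of Theorem 2.* Given a path $\phi$, let $\phi^+(s)$ be the fixed point of
$$
b\mapsto\mathcal T\Big(\int\Psi(\phi(u),b)f(s,u)\,du\Big).
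$$
Since $f\le1$, Lemmas 2 and 3 give
$$
\|\phi_1^+(s)-\phi_2^+(s)\|_\infty\le C\int_0^s\|\phi_1(u)-\phi_2(u)\|_\infty\,du .
$$
Picard iteration proves existence and uniqueness.

The law $f(s,u)\,du$ increases stochastically with $s$. The iteration therefore preserves nondecreasing paths. This law is also Lipschitz in $s$ in total variation, so (5) shows that the solution is Lipschitz.

Take $\tilde\pi(n)=\phi(n/N)$ in Lemma 5, and consider
$$
\sum_jS_{ij}\Psi\big(\tilde a_j(n),\phi_j(n/N)\big).
$$
Its mean differs by $o(1)$ from the corresponding integral against $f(n/N,u)$, uniformly in $i$ and $n\le TN$.

Changing one draw, or transposing two entries of one permutation, changes at most two coordinates of $\tilde a(n)$. It thus changes the sum by $O(1/N)$. The bounded-difference inequalities for independent variables and for permutations [27] bound the probability of a deviation $\epsilon$ by $2e^{-c_T\epsilon^2N}$.

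A union bound and (5) give $\max_{n\le TN}\|\Pi(\tilde a(n))-\phi(n/N)\|_\infty\to0$ in probability. Lemma 5 completes the proof. ∎

### B. The Cost of an Old Site

Define
$$
G(a,b)=\Psi(a,b)-\operatorname{mmse}(b)\ge0\qquad(a\le b).
$$
By (2), for $a>0$,
$$
G(a,a)=0,\qquad \partial_bG(a,a)=0,\qquad \partial_b^2G(a,a)=\chi(a).
$$

If $\chi(a)=0$, or if $G(a,b)=0$ for some $a<b$, then $\eta$ is affine in $B$ at one positive precision. The prior is then Gaussian. For a non-Gaussian prior, compactness therefore gives
$$
c(b-a)^2\le G(a,b)\le C(b-a)^2,\qquad |\partial_bG(a,b)|\le C(b-a), \tag{19}
$$
for $a\in\mathcal I$ and $b\in[\pi_-,\pi_+]$ with $a\le b$. Moreover, $G(a,b)=\tfrac12(\chi(a)+o(1))(b-a)^2$ uniformly as $b-a\to0$.

**Lemma 6 (Distance to the fixed point).** *Suppose $b=\mathcal T(\operatorname{mmse}(b)+r)$, where $r\ge0$ and $\operatorname{mmse}(b)+r\le v_0$. Then $\varepsilon=\pi^*-b$ satisfies*
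$$
c\langle r\rangle\le\varepsilon_j\le C\langle r\rangle\quad\text{for all }j,\qquad
\|\varepsilon-\mathcal Lr\|_\infty\le C\|\varepsilon\|_\infty^2. \tag{20}
$$
*All entries of $\mathcal L$ lie in $[c/N,C/N]$.*

*Proof.* Let $F=\mathcal T\circ\operatorname{mmse}$. The profile bounds give $c\langle r\rangle\le F(b)-b\le C\langle r\rangle$. Iterating the order-preserving contraction $F$ gives $b\le F(b)\le\pi^*$, which proves the lower bound. The upper bound is (5).

The derivative of $F$ at $\pi^*$ is the nonnegative matrix $\mathcal J=-\mathcal D\operatorname{diag}(\operatorname{mmse}'(\pi^*))$. By Lemma 3, $\mathcal J\pi^*\le\rho\pi^*$. Hence $(I-\mathcal J)^{-1}=\sum_k\mathcal J^k$ is bounded on $\ell^\infty$. The entries of $\mathcal D$ are of order $1/N$, so those of $\mathcal L$ are too.

Since $\|Sr\|_\infty\le C\|\varepsilon\|_\infty$, Taylor's formula gives $\varepsilon=\mathcal J\varepsilon+\mathcal Dr+O(\|\varepsilon\|_\infty^2)$. ∎

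### C. Proof of Theorem 3

Lemma 6 applies to (9) with $r=G(a(n),\pi(n))$. It applies to (10) with
$$
r(s)=\int G(\phi(u),\phi(s))f(s,u)\,du .
$$
Thus each error vector is nonnegative, and all its entries are comparable. Norms in this subsection are maximum norms.

**Parallel EP.** Since $\Psi(a,b)\le\operatorname{mmse}(a)$, we have $\Pi(a)\ge\mathcal T(\operatorname{mmse}(a))$. Lemma 3 gives $\|\varepsilon_k\|\le C\rho^k$.

By (19) and (20), $\|\varepsilon_{k+1}\|\le C\|\varepsilon_k\|^2$. Hence
$$
G(\pi^{\rm par}(k),\pi^{\rm par}(k+1))=\left(\tfrac12+o(1)\right)\chi(\pi^*)\,\varepsilon_k^2 ,
$$
and (20) proves part 1.

**Reshuffled scan.** At time $k+1$, all last visits lie in $[k,k+1]$. Monotonicity gives $\phi(k+1)\ge\Pi(\phi(k))$. Since $\phi(0)=\pi^{\rm par}(0)$, induction yields $\varepsilon(k)\le\varepsilon_k$.

For $k\ge1$ and $0\le\alpha\le1$,
$$
r(k+\alpha)=\int_k^{k+\alpha}G(\phi(u),\phi(k+\alpha))\,du
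+(1-\alpha)\int_{k-1}^kG(\phi(u),\phi(k+\alpha))\,du .
$$
By (19), the first integral is $O(\|\varepsilon(k)\|^2)$. The second integral differs from $r(k)$ by $O(\|\varepsilon(k-1)\|\,\|\varepsilon(k)\|)$. Applying (20) at times $k$ and $k+\alpha$ gives
$$
\varepsilon(k+\alpha)=(1-\alpha)\,\varepsilon(k)+o(\|\varepsilon(k)\|),
$$
uniformly in $\alpha$. Therefore
$$
r(k+1)=\left(\tfrac12+o(1)\right)\chi(\pi^*)\,\varepsilon(k)^2\int_0^1(1-\alpha)^2\,d\alpha .
$$
The integral equals $1/3$, and (20) proves part 2.

**Uniform scan.** The unvisited sites contribute $e^{-s}G(0,\phi(s))\ge ce^{-s}$ to $r(s)$. This gives the lower bound.

For the upper bound, fix an integer $R\ge1$. Since $\phi$ is bounded and nondecreasing, one of the times $s=R,2R,\ldots,R^2$ satisfies $\langle\phi(s)-\phi(s-R)\rangle\le\pi_+/R$. At that time, $\langle r(s)\rangle\le C/R+Ce^{-R}$. By (20) and monotonicity, $\|\varepsilon(s)\|\to0$ uniformly in $N$.

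Now put
$$
H(s)=e^{-s}+\int_0^se^{u-s}\|\varepsilon(u)\|^2\,du .
$$
Then $H(s)\to0$ uniformly, and $\|\varepsilon(s)\|\le CH(s)$ by (19) and (20). So $H'\le-H+C_2H^2$ for a constant $C_2$, or equivalently
$$
(1/H-C_2)'\ge1/H-C_2.
$$
Starting from a time at which $1/H\ge2C_2$, we obtain $H(s)\le Ce^{-s}$. This proves part 3.

**Arbitrary schedule.** Let $\varepsilon=\pi^*-\pi(n)$ and $\varepsilon'=\pi^*-\pi(n+n')$. By (20), $\min_j\varepsilon_j\ge c_2\|\varepsilon\|$ for a constant $c_2$. If $\|\varepsilon'\|\ge c_2\|\varepsilon\|/2$, the claim follows from $\|\varepsilon\|\le\pi_+$.

Otherwise, at least $N-n'$ sites are not visited during the $n'$ steps. Each of them satisfies
$$
\pi_j(n+n')-a_j(n+n')\ge\pi_j(n+n')-\pi_j(n)\ge c_2\|\varepsilon\|/2 .
$$
Equations (19) and (20) prove part 4. ∎

## VII. Conclusion

Under a diffuse schedule, sequential EP reads one Brownian observation per coordinate. Its cavities have memory, and the standard denoiser already uses all the information in that memory.

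The loss of the algorithm comes from the ages of its sites. A site fitted at precision $a$ and used at precision $b$ costs about $\tfrac12\chi(a)(b-a)^2$ in mean-square error. Averaging this cost over the ages gives quadratic convergence with a factor $1/3$ under reshuffling, and exponential convergence under sampling with replacement.

Two extensions remain open. For one order repeated in every sweep, we expect (10) with $f(s,u)=\mathbf 1_{[s-1,s]}(u)$, but Step 2 of Section V-C uses randomness of the next site. For priors that are not log-concave, the projection identities (4) remain valid, but our control of the linear module does not.

## Appendix A: Stability of the Linear Module

This appendix proves Proposition 1.

### A. Conditioning and Lipschitz Bounds

For a fixed unit vector $u$, the entries of $Au$ are independent centered Gaussians with variances in $[s_{\min}/M,s_{\max}/M]$. Chi-square tail bounds and a net on the sphere give $\|A\|\le C$ with high probability.

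A fixed-mesh net on the unit vectors with at most $\epsilon_0N$ nonzero entries has size $\exp(O(\epsilon_0\log(1/\epsilon_0)N))$. Hence, for a small constant $\epsilon_0$, with high probability
$$
\|A\|\le C,\qquad \|Au\|\ge c\|u\|\quad\text{whenever }|\operatorname{supp}u|\le\epsilon_0N. \tag{21}
$$
The same holds for $A$ with any prescribed row deleted.

Assume (21), and let the array be regular. Put $H=\sigma^{-2}A^{\mathsf T}A$. Split a vector as $u=u_1+u_2$, where $u_1$ is supported on the sites with $\gamma_j<\gamma_*$. Then
$$
\gamma_*\|u_2\|^2\le u^{\mathsf T}\Gamma u,\qquad c\|u_1\|\le\|Au\|+C\|u_2\|.
$$
Thus $H+\Gamma\succeq cI$. This remains true after one $\gamma_j$ is set to zero. Part (a) follows from
$$
\widehat\pi_j=\min_{u:\,u_j=1}u^{\mathsf T}(H+\Gamma)u-\gamma_j\le H_{jj}.
$$

Let $\Omega=\operatorname{diag}(\omega)$. The matrix
$$
\Lambda=(I-\Omega+\Omega H)^{-1}=\Sigma(I+\Gamma)=I+\Sigma(I-H)
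$$
has bounded norm. If $r_1,r_2$ are the two residuals in part (b), then (7) gives
$$
m'-m=\Lambda(r_1+\sigma^{-2}\Omega A^{\mathsf T}r_2),\qquad
\sigma^2(z'-z)=r_2-A(m'-m).
$$
This proves (b).

Next,
$$
\Lambda_{jj}=\frac{1+\gamma_j}{\gamma_j+\widehat\pi_j}\ge c,\qquad
\widehat\pi_j=\frac{(H\Lambda)_{jj}}{\Lambda_{jj}}.
$$
The resolvent identity, taken in Frobenius norm, therefore gives
$$
\|\widehat\pi-\widehat\pi'\|_N\le C\|\omega-\omega'\|_N+CN^{-1/2}\|A-A'\|_F \tag{22}
$$
for any two regular arrays and any two matrices satisfying (21). This includes the first inequality in (c).

### B. The Variance Equation, Uniformly over Sites

Write $F_\gamma(b)=\mathcal T(1/(\gamma+b))$. Since $1/(\gamma+b)=\omega/(1-\omega+\omega b)$, on compact positive boxes we have
$$
\|F_\gamma(b)-F_{\gamma'}(b')\|_\infty\le C\|b-b'\|_N+C\|\omega-\omega'\|_N. \tag{23}
$$

First fix a deterministic regular array, and let $R=(\sigma^2I+A\Gamma^{-1}A^{\mathsf T})^{-1}$. Denote by $R^{(j)}$ the same matrix with column $j$ of $A$ omitted. Denote by $\Sigma^{[i]}$ the covariance with row $i$ omitted. Schur complements give
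$$
\widehat\pi_j=A_{\cdot j}^{\mathsf T}R^{(j)}A_{\cdot j},\qquad
\frac1{R_{ii}}=\sigma^2+A_{i\cdot}\Sigma^{[i]}A_{i\cdot}^{\mathsf T}.
$$

In each quadratic form, the middle matrix is independent of the Gaussian vector. We have $\|R^{(j)}\|\le\sigma^{-2}$ always, and $\|\Sigma^{[i]}\|\le C$ with high probability. When these bounds hold, the conditional variances are $O(1/N)$.

The differences $R^{(j)}-R$ and $\Sigma^{[i]}-\Sigma$ then have rank one and bounded norm. Consequently,
$$
\widehat\pi_j-\sum_iS_{ij}R_{ii}\to0,\qquad
R_{ii}-\frac1{\sigma^2+\sum_jS_{ij}\Sigma_{jj}}\to0
$$
in $L^2$, uniformly in the index and the array. For the second limit we use that both terms are bounded by $\sigma^{-2}$. Since $\Sigma_{jj}=1/(\gamma_j+\widehat\pi_j)$, the quantity
$$
\Phi(A,\omega)=\|\widehat\pi-F_\gamma(\widehat\pi)\|_N
$$
tends to zero in probability, uniformly over deterministic regular arrays.

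We now make this simultaneous over all regular arrays. By (22) and (23), on the event (21), $\Phi$ is $C/N$-Lipschitz in the standard Gaussian variables $A_{ij}/\sqrt{S_{ij}}$. Extend it to all matrices with the same Lipschitz constant. The extension has median $o(1)$. By Gaussian concentration, it exceeds its median by $\epsilon$ with probability at most $e^{-c\epsilon^2N^2}$.

The regular vectors $\omega$ have an $\epsilon$-net in maximum norm with at most $(1+1/\epsilon)^N$ regular elements. A union bound, followed by (22) and (23), gives
$$
\sup_{\omega\text{ regular}}\Phi(A,\omega)\to0\quad\text{in probability}.
$$

Put $\tilde\pi=F_\gamma(\widehat\pi)$. By (23), simultaneously over regular arrays,
$$
\|\widehat\pi-\tilde\pi\|_N+\|F_\gamma(\tilde\pi)-\tilde\pi\|_\infty=o_p(1).
$$
Inequality (5) now proves (d). Together with (23), it also gives, for two regular arrays,
$$
\|\tilde\pi-\tilde\pi'\|_\infty\le C\|\omega-\omega'\|_N+o_p(1).
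$$

Finally, $\langle x^4\rangle\le C$ with high probability, and $\widehat\pi-\tilde\pi$ has bounded entries. Hence $\|x(\widehat\pi-\tilde\pi)\|_N^2\le C\|\widehat\pi-\tilde\pi\|_N$. This proves the second inequality in (c). ∎

## Appendix B: Finitely Many Batches

This appendix proves Proposition 2. We construct approximate solutions of (7) from Brownian channels and then apply Proposition 1.

### A. Auxiliary Precisions

Fix an integer $R\ge3$. Starting from $a^0=b^0=0$, define
$$
e^k=\Psi(a^k,b^k),\qquad \theta^k=\frac1{\sigma^2+Se^k},\qquad b^{k+1}=S^{\mathsf T}\theta^k,
\qquad 0\le k\le(Q+1)R.
$$
Set $a^{k+1}=a^k$, except that $a_j^{qR+1}=b_j^{qR}$ for $j\in J_q$ and $1\le q\le Q$.

By Lemma 2 and induction, $a^k\le b^k$, and the sequences $a^k,b^k,\theta^k$ are nondecreasing. For $a\le b\le\pi_+$, Jensen's inequality gives
$$
-\partial_b\Psi(a,b)\ge\Psi(a,b)^2\ge\operatorname{mmse}(\pi_+)^2.
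$$
Since $b^1\ge\pi_-$, all entries of $b^{k+1}-b^k$ and $\theta^k-\theta^{k-1}$ are bounded below by constants $c_k>0$. These constants do not depend on $N$ or on the batches.

At $k=(q+1)R$, Lemma 3, inequality (6), and induction on $q$ give
$$
\|a^k-a(q)\|_\infty+\|b^k-\pi(q)\|_\infty+\|b^{k+1}-b^k\|_\infty+\|\theta^k-\theta^{k-1}\|_\infty\le C_Q\rho^R. \tag{24}
$$

### B. Gaussian Coupling

**Lemma 7.** *There are independent standard Brownian motions $W_j$, $j\le N$, and $V_i$, $i\le M$, independent of $x$, with the following property. Put $m_j^k=\widehat X_j(a_j^k,b_j^k)-x_j$, $z_i^k=V_i(\theta_i^k)$ and $z^{-1}=0$. Up to errors that vanish in probability in $\|\cdot\|_N$,*
$$
w-Am^k=\sigma^2z^k+(Se^k)(z^k-z^{k-1}),\qquad
A^{\mathsf T}z^k=W(b^{k+1})-b^{k+1}m^k. \tag{25}
$$

*Proof.* **Construction.** Regard $Z=((A_{ij}/\sqrt{S_{ij}}),w/\sigma)$ as one standard Gaussian vector. With $m^k,z^k$ held fixed, define vectors $\mathsf r_i^k,\mathsf c_j^k$ as the coefficients of the linear forms
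$$
Z\cdot\mathsf r_i^k=\theta_i^k(w-Am^k)_i,\qquad Z\cdot\mathsf c_j^k=(A^{\mathsf T}z^k)_j .
$$
A dot over $\mathsf r,\mathsf c,z$ or $\theta$ denotes the increment from index $k-1$ to $k$, with value zero at index $-1$. Also put $\dot b^k=b^{k+1}-b^k$ and $\dot W^k=W(b^{k+1})-W(b^k)$.

List the families in the order $\dot{\mathsf r}^0,\dot{\mathsf c}^0,\dot{\mathsf r}^1,\dot{\mathsf c}^1,\ldots$. Members of one family have disjoint supports. After normalization, the members of the $s$th family are thus the orthonormal columns of a matrix $U_s$. With new independent standard Gaussian vectors $\xi_s'$, define
$$
Z_1=Z,\qquad \xi_s=U_s^{\mathsf T}Z_s,\qquad Z_{s+1}=Z_s+U_s(\xi_s'-\xi_s).
$$
If the $s$th family is $\dot{\mathsf r}^k$, set $\dot z^k=\sqrt{\dot\theta^k}\,\xi_s$. If it is $\dot{\mathsf c}^k$, set $\dot W^k=\sqrt{\dot b^k}\,\xi_s$.

Each $a_j^k$ is one of $b_j^0,\ldots,b_j^k$. So $U_s$ is a function of $x,\xi_1,\ldots,\xi_{s-1}$, and the construction is well defined.

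Orthogonal components of a standard Gaussian vector are independent. By induction, $Z_s$ is standard Gaussian conditionally on $x,\xi_1,\ldots,\xi_{s-1}$. Thus the $\xi_s$ are independent standard Gaussian vectors, independent of $x$. Extend the resulting increments to Brownian motions using additional independent randomness.

**Inner products.** By (4) and independence across coordinates, for $l\le k$,
$$
\mathsf r_i^k\cdot\mathsf r_i^l=\theta_i^l+O(N^{-1/2}),\qquad
\mathsf c_j^k\cdot\mathsf c_j^l=b_j^{l+1}+O(N^{-1/2}),\qquad
\mathsf r_i^k\cdot\mathsf c_j^l=-\theta_i^kS_{ij}m_j^kz_i^l. \tag{26}
$$
The errors are bounded in every fixed $L^p$. The last identity is exact and holds for all $k,l$.

Hence $\|\dot{\mathsf r}_i^k\|^2/\dot\theta_i^k$ and $\|\dot{\mathsf c}_j^k\|^2/\dot b_j^k$ tend to one in probability, uniformly in $i,j$. Moreover,
$$
\|U_r^{\mathsf T}U_s\|_F=O_p(1)\qquad(r\ne s).
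$$
Indeed, for two families of the same type, this matrix is diagonal with entries of order $N^{-1/2}$. For different types, its $MN$ entries are of order $N^{-1}$.

**Removing the auxiliary Gaussians.** Let $Z_s^\parallel=\sum_{r\le s}U_r\xi_r$. The construction gives
$$
U_s^{\mathsf T}(Z-Z_s^\parallel)=-\sum_{r<s}U_s^{\mathsf T}U_r\xi_r',\qquad
\xi_r'=U_r^{\mathsf T}Z_s+\sum_{r<t<s}U_r^{\mathsf T}U_t(\xi_t-\xi_t').
$$
Conditionally on $x,\xi_1,\ldots,\xi_{t-1}$, the vector $\xi_t-\xi_t'$ is $\mathcal N(0,2I)$. So each term in the last sum has Euclidean norm $O_p(1)$. Likewise, $U_s^{\mathsf T}U_rU_r^{\mathsf T}Z_s=O_p(1)$, because $Z_s$ is independent of $U_r,U_s$.

Thus $U_s^{\mathsf T}(Z-Z_s^\parallel)=O_p(1)$. The same conditioning gives $U_r^{\mathsf T}U_t\xi_t=O_p(1)$ for $r<t$. It follows that
$$
\|U_r^{\mathsf T}(Z-Z_s^\parallel)\|=O_p(1)\qquad\text{for all }r\le s.
$$

We may therefore compute $Z\cdot\mathsf r_i^k$ and $Z\cdot\mathsf c_j^k$ with the corresponding $Z_s^\parallel$ in place of $Z$. Up to errors that vanish in $\|\cdot\|_N$, equation (26) gives
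$$
Z\cdot\mathsf r_i^k=z_i^k-\theta_i^k\sum_{l<k}\dot z_i^l\sum_jS_{ij}\frac{m_j^k\dot W_j^l}{\dot b_j^l},
$$
$$
Z\cdot\mathsf c_j^k=W_j(b_j^{k+1})-\sum_{l\le k}\sum_iS_{ij}\big(\theta_i^lm_j^l-\theta_i^{l-1}m_j^{l-1}\big)\frac{z_i^k\dot z_i^l}{\dot\theta_i^l}.
$$

By (4), $\mathbb E[m_j^k\dot W_j^l]=\dot b_j^le_j^k$ for $l<k$. Also, $\mathbb E[z_i^k\dot z_i^l]=\dot\theta_i^l$ for $l\le k$. By the law of large numbers, the first expression becomes $z_i^k-\theta_i^k(Se^k)_iz_i^{k-1}$. The second telescopes to $W_j(b_j^{k+1})-b_j^{k+1}m_j^k$. These are the identities (25). ∎

### C. Induction over the Batches

Write $u\approx u'$ if $\|u-u'\|_N\to0$ in probability when first $N\to\infty$ and then $R\to\infty$.

The ideal variables have fourth moments bounded uniformly in $R$. By Cauchy–Schwarz, multiplying one of them by a bounded vector $u\approx0$ gives a vector that is again $\approx0$.

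Let $k=(q+1)R$, and take the ideal array at levels $a^k$. Suppose that EP state $q$ satisfies
$$
\omega\approx\omega^\circ,\qquad\nu\approx\nu^\circ.
$$
This holds with equality at $q=0$. By (11), the state is regular with probability tending to one in the same double limit.

The definition of $\widehat X$ gives the exact identity
$$
m^k=\omega^\circ\big(W(b^k)-b^km^k+m^k\big)+\nu^\circ .
$$
By (24) and (25),
$$
w-Am^k\approx\sigma^2z^k,\qquad A^{\mathsf T}z^k\approx W(b^k)-b^km^k .
$$
Both residuals of $(m^k,z^k)$ in Proposition 1(b) therefore vanish. Hence $m\approx m^k$ and $A^{\mathsf T}z\approx A^{\mathsf T}z^k$.

The variables $1/(\gamma_j^\circ+b_j^k)$ are independent and bounded, with means $e_j^k$. Hoeffding's inequality and a union bound give $\|F_{\gamma^\circ}(b^k)-b^{k+1}\|_\infty\to0$ in probability. By (23), (24) and Proposition 1(d), we obtain $\widehat\pi\approx b^k$. The last identity in (7) then yields $g\approx W(b^k)$.

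Apply (3) with the ideal cavity as the barred one. It gives $p+x\approx\eta(Y(b^k),b^k)$. It also shows that the sites refitted in $J_{q+1}$ are close to the ideal sites at levels $b_j^k$. This is the induction hypothesis for $q+1$.

By (3), the ideal variables are uniformly continuous in $L^2$ as functions of their levels in $\mathcal I$. Equation (24) therefore lets us replace $(a^k,b^k)$ by $(a(q),\pi(q))$. All estimates are uniform over the batches. Taking $R=R_N\to\infty$ sufficiently slowly proves Proposition 2. ∎

## References

[1] F. Xiao and D. T. M. Slock, "Gaussian-process dynamics of diagonal expectation propagation under variance-profile Gaussian measurements," arXiv:2606.04531, 2026.

[2] T. P. Minka, "Expectation propagation for approximate Bayesian inference," in *Proc. UAI*, 2001.

[3] M. W. Seeger, "Bayesian inference and optimal design for the sparse linear model," *J. Mach. Learn. Res.*, vol. 9, 2008.

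[4] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[5] K. Takeuchi, "Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[6] B. Çakmak and M. Opper, "Expectation propagation for approximate inference: Free probability framework," arXiv:1801.05411, 2018.

[7] M. Celentano, C. Cheng, A. Pananjady, and K. A. Verchand, "State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees," arXiv:2507.19611, 2025.

[8] A. Javanmard and A. Montanari, "State evolution for general approximate message passing algorithms, with applications to spatial coupling," *Inf. Inference*, vol. 2, 2013.

[9] Z. Bao, Q. Han, and X. Xu, "A leave-one-out approach to approximate message passing," *Ann. Appl. Probab.*, vol. 35, 2025.

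[10] K. Takeuchi, "On the convergence of orthogonal/vector AMP: Long-memory message-passing strategy," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[11] L. Liu, S. Huang, and B. M. Kurkoski, "Sufficient statistic memory approximate message passing," in *Proc. IEEE ISIT*, 2022.

[12] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101, 2022.

[13] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[14] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[15] G. Reeves, "Dimension-free bounds for generalized first-order methods via Gaussian coupling," arXiv:2508.10782, 2025.

[16] W. Hachem, P. Loubaton, and J. Najim, "Deterministic equivalents for certain functionals of large random matrices," *Ann. Appl. Probab.*, vol. 17, 2007.

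[17] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, 1995.

[18] A.-S. Sznitman, "Topics in propagation of chaos," in *École d'Été de Probabilités de Saint-Flour XIX*, Springer, 1991.

[19] E. Sharon, S. Litsyn, and J. Goldberger, "Efficient serial message-passing schedules for LDPC decoding," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[20] A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborová, "Swept approximate message passing for sparse estimation," in *Proc. ICML*, 2015.

[21] C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, and L. Zdeborová, "Rigorous dynamical mean-field theory for stochastic gradient descent methods," *SIAM J. Math. Data Sci.*, vol. 6, 2024.

[22] Y. Dandi, D. Gamarnik, F. Pernice, and L. Zdeborová, "Sequential dynamics in Ising spin glasses," arXiv preprint, 2025.

[23] Z. Fan and L. Wang, "High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models," arXiv preprint, 2026.

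[24] G. Dehaene and S. Barthelmé, "Expectation propagation in the large data limit," *J. R. Stat. Soc. B*, vol. 80, 2018.

[25] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Commun. Math. Phys.*, vol. 214, 2000.

[26] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[27] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.
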